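# Finite-Memory Control of POMDPs: The Required Number of Bits Is Hard to Approximate and Hard to Certify

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller with $B$ bits of memory generally loses value in a partially observable Markov decision process (POMDP). Kutay, Eryilmaz and Shroff bound this loss from below with decision witnesses and from above with a quantization design, and they ask how closely constructions can track the converse. We determine how far either side can be improved in the worst case. For $n$-state POMDPs with two actions, three observations and effective horizon $n^3$, a budget of $6n\log n$ bits is always nearly optimal. We prove that, for every small $\varepsilon>0$, it is NEXP-complete to distinguish models in which $n^{\varepsilon}$ bits are exactly optimal from models in which $n^{1-\varepsilon}$ bits lose almost all of the value. Consequently, every sound and efficiently checkable converse method fails badly on some models: they need $n^{1-\varepsilon}$ bits, yet certifying any loss at $n^{\varepsilon}$ bits takes a certificate of length $2^{n^{\Omega(1)}}$. This consequence needs no complexity assumption. The proof amplifies entropy by combining Nisan–Wigderson designs with a Kakeya-type inequality.

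## 1 Introduction

An optimal agent in a POMDP may need its entire history, or the belief that summarizes it. A finite-state controller (FSC) keeps only $B$ bits from one step to the next. Kutay, Eryilmaz and Shroff [1] study the smallest value loss $D_e(B)$ that this forces in a model $e$. Their converse applies Fano's inequality to a *decision witness*, and their construction, RECAP, searches for a codebook of predictive beliefs. They leave open how to trace the curve $B\mapsto D_e(B)$ for a given model, and how close constructions can come to the converse.

One could try to close the gap with richer witnesses, sharper inequalities or a better codebook search. This paper asks how much such improvements can achieve: can a general method locate the required budget, even roughly? We show that in the worst case the answer is no. No efficient method does substantially better than an estimate that uses only the number of states.

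**Related Work.** Planning with unrestricted memory over a polynomial horizon is PSPACE-complete [2]. Optimizing a controller with polynomially many nodes is NP-hard [3], and it is NP-complete for time-dependent controllers [4]. The *value* of restricted policies is also hard to approximate [5, 6]. NEXP-hardness is known for succinctly described models [7] and for two agents [8]. These results compare values within one policy class. We treat one agent in an explicit model, and we compare controllers with $2^{n^\varepsilon}$ nodes against controllers with $2^{n^{1-\varepsilon}}$ nodes.

The closest precedent for a gap in *size* is due to Pitt and Warmuth [9]. They show that the smallest automaton consistent with a sample is NP-hard to approximate within any polynomial, which is any constant factor in bits. Hardness of entropy minimization in explicit MDPs appears in [10]. We know of no earlier polynomial-factor hardness for the number of memory bits in a POMDP.

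Our proof borrows several tools. It starts from the oracle characterization of NEXP [11, 12]. Secretly auditing one variable is a device from POMDP reductions [2, 5], and moving a claim about a polynomial to a random point comes from interactive proofs [13]. Sets with small overlaps, and the small tables they induce, are due to Nisan and Wigderson [14] and were used information-theoretically by Trevisan [15]. Umans [16] used dispersers to amplify approximation gaps. Lemma 1 adapts an entropy inequality of Green and Ruzsa [17], using the multiplicity method of [18]. The new step combines these tools to multiply the entropy forced on every strategy while barely increasing the memory of an honest one.

**Contributions.**

1. **A tight limit on estimating memory.** Theorem 1 shows that the required number of bits is NEXP-hard to approximate within $n^{1-\varepsilon}$. A factor $O(n\log n)$ is trivial (Proposition 1), so the exponent is optimal.

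2. **Limits on all converses and constructions.** Theorem 2 gives an unconditional exponential lower bound on certificate length for every converse method. Corollary 1 rules out even very weak synthesis guarantees in exponential time, unless EXP = NEXP.

3. **Entropy amplification.** Proposition 4 multiplies unavoidable entropy by a polynomial factor at an additive cost in honest memory, and it can be iterated.

*Notation.* Logarithms are base two, $H$ is Shannon entropy, and $[m]=\{1,\dots,m\}$. For a vector $x$, we write $x|_J$ for its coordinates in $J$. A polynomial map has degree at most $d$, or is multilinear, if each of its coordinates has that property.

## 2 POMDP Control with a Memory Budget

We use the model of [1]. A finite POMDP $e=(P_e,O_e,r_e,\xi_e,\gamma)$ evolves by
$$S_0\sim\xi_e,\qquad Y_t\sim O_e(\cdot\mid S_t),\qquad S_{t+1}\sim P_e(\cdot\mid S_t,A_t).$$
A policy has value $\mathbb E\sum_{t\ge0}\gamma^t r_e(S_t,A_t)$, and $V_e^*$ is the supremum over full-history policies. Throughout, $n$ is the number of states.

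**Definition 1 (Finite-state controllers [1]).** A $B$-bit FSC has a memory $Z_t$ in a set of size at most $2^B$ and follows
$$Z_0\sim\nu_0(\cdot\mid Y_0),\qquad A_t\sim\pi_t(\cdot\mid Z_t,Y_t),\qquad Z_{t+1}\sim\varphi_t(\cdot\mid Z_t,Y_t,A_t).$$
Let $V_e^*(B)$ be the supremum of the values of these controllers, and let $D_e(B)=V_e^*-V_e^*(B)$.

Randomness, a clock and unlimited computation are therefore free. Our lower bounds hold already in the following class, where the optimal value is known in advance.

**Definition 2 (The class $\mathcal E$).** A POMDP with $n\ge2$ states belongs to $\mathcal E$ if:

- it has two actions, three observations and rewards in $\{0,1\}$;
- its probabilities are listed explicitly as fractions with denominators at most $n$;
- $\gamma=1-n^{-3}$ and $V_e^*=1/(1-\gamma)=n^3$.

The following folklore covering bound is the baseline for any estimate of memory.

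**Proposition 1 (A budget that always suffices).** *If rewards lie in $[0,1]$ and $\eta>0$, then $D_e(B)\le\eta$ for $B=n\log\lceil (1-\gamma)^{-2}\eta^{-1}\rceil$. In particular, $D_e(6n\log n)\le1$ for every $e\in\mathcal E$.*

*Proof.* See Appendix A. ∎

## 3 Limits on Converses and Constructions

Fix a rational $\varepsilon\in(0,\tfrac12)$. We call $e\in\mathcal E$
$$\textit{light}\ \text{ if }\ D_e(n^{\varepsilon})=0,\qquad\qquad \textit{heavy}\ \text{ if }\ V_e^*(n^{1-\varepsilon})\le \frac{V_e^*}{n^{1-\varepsilon}}.$$

**Theorem 1 (Inapproximability of memory).** *Distinguishing light POMDPs from heavy ones is NEXP-complete. Specifically, for every language $\mathcal L\in\mathrm{NEXP}$ there is a polynomial-time map $w\mapsto e_w\in\mathcal E$, with $n\ge|w|$, such that:*

1. *if $w\in\mathcal L$, then $e_w$ is light, and a deterministic time-invariant $n^\varepsilon$-bit controller is optimal;*
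2. *if $w\notin\mathcal L$, then $e_w$ is heavy.*

*Proof.* See Appendix E. ∎

**Interpretation of Theorem 1.** Let $B_e$ be the least integer $B\ge1$ with $V_e^*(B)\ge V_e^*/2$.

- *Optimal exponent.* Proposition 1 places $B_e$ between $1$ and $\lceil 6n\log n\rceil$. Since $\varepsilon$ is arbitrary, Theorem 1 makes it NEXP-hard to approximate $B_e$ within $n^{a}$ for any fixed $a<1$. As P ≠ NEXP, no polynomial-time algorithm does so.
- *Comparison with planning.* At a polynomial horizon, unrestricted planning to a fixed accuracy takes polynomial space. A planning oracle therefore does not make the problem tractable, unless PSPACE = NEXP.
- *Source of the difficulty.* We prove heaviness by applying Fano's inequality at a single time in each episode, much as in [1]. The entropy at that time depends on the controller's earlier actions. The hardness lies in minimizing it over controllers, a step that also appears in Theorem 1 of [1].

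The bound in Theorem 1 of [1] is zero on $\mathcal E$, because two actions permit only two witness labels. The next result shows that no refinement with short certificates succeeds on all of $\mathcal E$.

**Definition 3 (Converse system).** A converse system is a polynomial-time algorithm that reads a POMDP $e$, an integer $B$ and a string called the certificate. For $e\in\mathcal E$, it may accept only if $D_e(B)>0$.

For example, the certificate may be a formal proof in any sound theory whose proofs can be checked in polynomial time.

**Theorem 2 (Every converse system has exponentially hard instances).** *There is $\theta=\theta(\varepsilon)>0$ such that every converse system has the following properties at the budget $B=\lceil n^\varepsilon\rceil$.*

1. *There is an infinite family of heavy POMDPs, constructible in polynomial time, on which it accepts no certificate of length at most $2^{n^\theta}$.*
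2. *If NEXP ≠ coNEXP, then for every polynomial $p$ there are infinitely many heavy POMDPs on which it accepts no certificate of length at most $2^{p(n)}$.*

The second part covers certificates long enough to contain the whole belief tree to a polynomial depth. The constructive side has a similar limit.

**Corollary 1 (No synthesis guarantee).** *Unless EXP = NEXP, no deterministic algorithm running in time $2^{\mathrm{poly}(n)}$ outputs, for every light POMDP, the rational tables of a time-invariant $n^{1-\varepsilon}$-bit controller with value above $V_e^*/n^{1-\varepsilon}$.*

*Proof of Theorem 2 and Corollary 1.* See Appendix F. ∎

In particular, Corollary 1 applies to RECAP with any deterministic planner and codebook search that run within this time.

## 4 Hard POMDPs via Entropy Amplification

We first reduce memory in a POMDP to the output entropy of a simple program. We then build programs whose smallest output entropy is hard to approximate.

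### 4.1 Programs and Audits

**Definition 4 (Programs and strategies).** A *program* is a list of instructions, each of which defines one bit, called a wire. An instruction is a fair *coin*, a *choice* made by a player, or a NAND *gate* on two earlier wires. A nonempty list of wires is the *output*. The *size* is the number of instructions plus the length of this list.

A *strategy* specifies each choice as a deterministic function of the earlier coins. It has *width* $s$ if there are summaries $\sigma_0,\sigma_1,\ldots\in\{0,1\}^s$ such that:

- $\sigma_0$ is constant, and $\sigma_i$ is a function of $\sigma_{i-1}$ and, if instruction $i$ is a coin, that coin;
- $\sigma_{i-1}$ determines the chosen bit if instruction $i$ is a choice, and both inputs if it is a gate;
- the last summary determines the output.

These functions may depend on $i$ and need not be efficiently computable.

**Proposition 2 (Audit POMDP).** *Given a program of size $T$ and an integer $n\ge16T+2$, one can construct in time $\mathrm{poly}(n)$ an $n$-state POMDP $e\in\mathcal E$ with the following properties.*

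1. *If some strategy has width $s$, then a deterministic time-invariant controller with $s+\log n$ bits is optimal.*
2. *If the output has entropy at least $\Delta$ under every strategy, then $V_e^*(B)\le V_e^*/(\Delta-B-1)$ for all $B<\Delta-1$.*

*Proof.* See Appendix B. ∎

### 4.2 The Amplification Algorithm

Let $\mathbb F$ be the field with $q=2^\lambda$ elements, written as bit strings in a polynomial basis. It can be constructed in time $\mathrm{poly}(\lambda)$ [19], and each addition or multiplication takes $O(\lambda^2)$ gates. Let $\mathcal T\subset\mathbb F$ consist of the $q/2$ elements whose first bit is $1$. Note that $0\notin\mathcal T$.

**Definition 5 (Samplers).** An *$(m,\ell)$-sampler* is a program that outputs a point $X\in\mathbb F^m$ and a label $U\in\mathbb F^\ell$, where $X$ is uniform under every strategy.

- It is *$s$-easy* if there are a multilinear map $f:\mathbb F^m\to\mathbb F^\ell$ and a strategy of width $s$ under which $U=f(X)$ always.
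- It is *$\Delta$-hard* if $H(U\mid X)\ge\Delta$ under every strategy.

A player will repeatedly move a label along a polynomial of its own choosing. The next lemma says that it cannot use this freedom to discard much entropy, however long the label is.

**Lemma 1 (Curves preserve entropy).** *Let $\Gamma:\mathbb F\to\mathbb F^\ell$ be a random polynomial map of degree at most $d$, where $d\ge1$, with any distribution. Then*
$$\frac1{|\mathcal T|}\sum_{\tau\in\mathcal T}H(\Gamma(\tau))\ \ge\ \Bigl(1-\frac{\log(32d)}{\lambda}\Bigr)H(\Gamma(0)).$$

*Proof.* See Appendix C. ∎

Proof verification for NEXP supplies a small initial amount of entropy.

**Proposition 3 (Initial sampler).** *For every $\mathcal L\in\mathrm{NEXP}$ there is a constant $c_0$ with the following property. Given $w$, a power of two $m\ge(|w|+2)^{c_0}$, and $\lambda\ge2\log(32m)$, one can construct in time $\mathrm{poly}(m,\lambda)$ an $(m,1)$-sampler with at most $m^{c_0}+O(m\lambda^2)$ instructions. It is $4m\lambda$-easy if $w\in\mathcal L$, and it is $\frac1{2m}$-hard otherwise.*

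Running a sampler $L$ times multiplies its entropy by $L$, but an honest player must then store $L$ points. We avoid this cost by writing all the points into one short vector, where they partly overwrite one another.

Let $m$ be a power of two, let $c$ be a positive integer, and let $L\le m^c$. Index $m^2$ coordinates by the plane over the field with $m$ elements. Let $J_1,\dots,J_L$ be the graphs of $L$ distinct polynomials of degree less than $c$, as in [14]. Then
$$|J_i|=m,\qquad |J_i\cap J_j|<c\quad(i\ne j).$$
We order each $J_i$ by its first coordinate, so that $x|_{J_i}\in\mathbb F^m$.

> **Algorithm 1: amplifying an $(m,\ell)$-sampler**
>
> Toss a uniform $X^0\in\mathbb F^{m^2}$. For $i=1,\dots,L$:
>
> **(a) Commit.** For each $j<i$, the player chooses the coefficients of a multilinear map $\Phi_{ij}:\mathbb F^{J_i\cap J_j}\to\mathbb F^\ell$.
>
> **(b) Sample.** Run a fresh copy of the given sampler, with output $(\tilde X,\tilde U)$.
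>
> **(c) Overwrite.** Obtain $X^i$ from $X^{i-1}$ by writing $\tilde X$ into the coordinates $J_i$. Set $U^i_i=\tilde U$ and, for $j<i$,
> $$U^i_j=U^{i-1}_j+\Phi_{ij}(X^i|_{J_i\cap J_j})-\Phi_{ij}(X^{i-1}|_{J_i\cap J_j}).$$
>
> Output $X^L$ and $U^L=(U^L_1,\dots,U^L_L)$.

The player must commit before seeing $\tilde X$. The small overlaps keep these commitments short, since each $\Phi_{ij}$ has at most $2^c$ coefficients in $\mathbb F^\ell$.

**Proposition 4 (Entropy amplification).** *Suppose that $\lambda\ge2L\log(32c)$ and that the given sampler has $T$ instructions. Then Algorithm 1 is an $(m^2,L\ell)$-sampler with at most $LT+m^2\lambda+O_c(L^2\ell\lambda^2)$ instructions. Moreover:*

1. *if the given sampler is $s$-easy, the new one is $(s+m^2\lambda)$-easy;*
2. *if the given sampler is $\Delta$-hard, the new one is $(L\Delta/2)$-hard.*

*Proof of Propositions 3 and 4.* See Appendix D. ∎

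With suitable parameters, $k$ applications give a program of size $O(L^{k+5})$. It has a strategy of width $O(L^3)$ if $w\in\mathcal L$, and it forces output entropy at least $L^{k-1}$ otherwise. Theorem 1 follows by taking $k$ large.

## 5 Conclusion

We have shown that no efficient general method traces the memory–performance curve of [1], even with a factor $n^{1-\varepsilon}$ of slack in the budget and almost all of the value as slack in the loss (Theorem 1). Every converse system needs exponentially long certificates on some models (Theorem 2). These are worst-case statements in which the horizon grows with $n$, so they leave room for tight results on structured families such as the tracking example of [1]. Our construction relies on actions that determine what must be remembered later. It remains open whether the same hardness holds when the dynamics do not depend on the actions.

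## Appendix A. Proof of Proposition 1

For a deterministic full-history policy $\pi$, let $\alpha^\pi\in[0,1/(1-\gamma)]^n$ list its values from the $n$ initial states. Let $a_y$ be its first action after observing $y$, and let $\pi_y$ be its continuation. Then
$$\alpha^\pi(s)=\sum_yO_e(y\mid s)\Bigl[r_e(s,a_y)+\gamma\sum_{s'}P_e(s'\mid s,a_y)\,\alpha^{\pi_y}(s')\Bigr].$$
Split the cube into at most $2^B$ cells of side at most $\zeta=(1-\gamma)\eta$. Choose a representative policy for each occupied cell. The controller stores a representative $\pi$. On observing $y$, it plays $a_y$ and stores the representative of the cell containing $\alpha^{\pi_y}$.

Let $E$ be the maximum, over representatives $\pi$ and states $s$, of $\alpha^\pi(s)$ minus the controller's value from $(\pi,s)$. The recursion gives $E\le\gamma(\zeta+E)$, so $E\le\gamma\zeta/(1-\gamma)$. Every deterministic policy is therefore matched within $\zeta+E\le\eta$ by starting from its representative. Deterministic policies approach $V_e^*$, which proves the claim. ∎

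## Appendix B. Proof of Proposition 2

**[Model.]** Actions are bits, and observations lie in $\{0,1,\#\}$. Convert the program into a *script* of $N\le2T$ steps, in which each wire receives a *recorded value*.

- A coin becomes one step, which records the current observation.
- A choice becomes one step, which records the current action.
- A gate becomes two *recall steps*, which ask for its two input wires. The second of them records the NAND of the two actions as the gate's wire.
- The script ends with one recall step for each output wire.

The *source* of a recall step is the earlier step that recorded the requested wire. A recall is *wrong* if the action differs from that recorded value. Let $\mathcal R_t$ be the set of recall steps whose source is at least $t$.

The POMDP has the following states, where $a,v,y$ are bits:

- an initial state $\mathsf{start}$ and an absorbing state $\mathsf{dead}$, both of which emit $\#$;
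- states $\mathsf{run}(t,a,y)$ for $t\in[N]$ with $\mathcal R_t\neq\emptyset$, which emit $y$;
- states $\mathsf{wait}(j,v,y)$ for $0\le j<N$, which emit $y$.

There are at most $8N+2\le n$ states. Add unreachable copies of $\mathsf{dead}$ to reach exactly $n$, and set $\gamma=1-n^{-3}$. The reward is $0$ in the dead states and $1$ elsewhere. With $y'$ a fresh fair bit, the transitions under action $a'$ are as follows.

- From $\mathsf{start}$, move to $\mathsf{run}(1,0,y')$.
- From $\mathsf{run}(t,a,y)$, draw $t^*$ uniformly from $\mathcal R_t$. If its source exceeds $t$, move to $\mathsf{run}(t+1,a',y')$. Otherwise move to $\mathsf{wait}(t^*-t-1,v,y')$, where $v$ is the value recorded at step $t$. This value is a function of $(t,a,y,a')$.
- From $\mathsf{wait}(j,v,y)$ with $j>0$, move to $\mathsf{wait}(j-1,v,y')$.
- From $\mathsf{wait}(0,v,y)$, move to $\mathsf{start}$ if $a'=v$, and to $\mathsf{dead}$ otherwise.

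All denominators are at most $2N\le n$.

The uniform law on $\mathcal R_t$, conditioned on $\mathcal R_{t+1}$, is uniform on $\mathcal R_{t+1}$. The process therefore has an equivalent description in *episodes*. At each visit to $\mathsf{start}$, one recall step $t^*$ is drawn secretly, uniformly and independently of everything else. The agent performs steps $1,\dots,t^*$ while observing independent fair bits. It dies if the recall at $t^*$ is wrong, and otherwise a new episode begins.

A full-history agent can answer every recall correctly. Hence $V_e^*=n^3$ and $e\in\mathcal E$.

*Proof of part 1.* The controller stores the step number and the current summary, and it resets both on seeing $\#$. By Definition 4, it can follow the strategy and answer every recall correctly, so it never dies. It uses at most $N2^s\le n2^s$ memory states.

*Proof of part 2.* Realize the randomness of a $B$-bit controller by independent seeds and condition on them. It then suffices to bound the value of a deterministic, time-varying $B$-bit controller.

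Condition on the history up to the start of an episode. This fixes the time and the memory. Consider the *uninterrupted run* in which the controller receives $\#$ and then $N$ independent fair bits. Let $\beta$ be the probability that this run contains a wrong recall. The actual episode agrees with this run through step $t^*$, and $t^*$ is independent of the run. The episode is therefore fatal with probability at least $\beta/N$.

To bound $\beta$, fix the observations at all steps other than coin steps. Let $\beta'$ be the resulting conditional probability of a wrong recall. The action at each choice step is now a function of the earlier coins, which defines a strategy. Let $W$ be the true output of the program under this strategy, so that $H(W)\ge\Delta$.

If no recall is wrong, induction over the wires shows that all recorded values equal the true values. In that case the final recalls spell out $W$. No coin step occurs among these final recalls, so their answers are a function of the memory $Z$ held just before them. Since $W$ has at most $N$ bits, Fano's inequality gives
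$$\Delta\le H(Z)+H(W\mid Z)\le B+1+\beta'N.$$
Averaging over the fixed observations yields $\beta\ge(\Delta-B-1)/N$.

Thus each episode is fatal with conditional probability at least $(\Delta-B-1)/N^2$. An episode earns at most $N+1$, so the expected reward, even without discounting, is at most
$$\frac{N^2(N+1)}{\Delta-B-1}\le\frac{n^3}{\Delta-B-1}.\qquad∎$$

## Appendix C. Proof of Lemma 1

We follow the tensor-power and projection argument of [17, Theorem 1.3], which treats lines and takes a maximum over the parameter.

Recall that a polynomial $P$ in $r$ variables has multiplicity at least $\mu$ at $x$ if all of its Hasse derivatives of order less than $\mu$ vanish at $x$. We use four facts from [18, Proposition 10, Lemma 5, Proposition 6 and Lemma 8].

- **(M1)** If $K\subseteq\mathbb F^r$ and $|K|\binom{\mu+r-1}{r}<\binom{b+r}{r}$, then some nonzero polynomial of degree at most $b$ has multiplicity at least $\mu$ throughout $K$.
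- **(M2)** Taking a Hasse derivative of order $j$ lowers a multiplicity by at most $j$.
- **(M3)** For a polynomial map $\Gamma$, we have $\operatorname{mult}(P\circ\Gamma,\tau)\ge\operatorname{mult}(P,\Gamma(\tau))$.
- **(M4)** If $P\ne0$, then $\sum_{x\in\mathbb F^r}\operatorname{mult}(P,x)\le(\deg P)\,q^{r-1}$.

**Step 1: a bound for sets.** This is a form of the Kakeya bound for curves in [18]. Let $\mathcal G$ be a family of maps $\mathbb F\to\mathbb F^r$ of degree at most $d$ whose values at $0$ cover at least half of $\mathbb F^r$. Let $\mathcal N\subseteq\mathbb F$ have size $N\ge1$, and put $K=\{G(\tau):G\in\mathcal G,\ \tau\in\mathcal N\}$. We claim that
$$|K|\ge\Bigl(\frac N{4d}\Bigr)^r.\tag{1}$$

Let $\mu$ be a positive multiple of $2d$, and set $b=\mu N/(2d)-1$. Suppose that a nonzero $P$ of degree at most $b$ has multiplicity at least $2\mu$ on $K$. Take $G\in\mathcal G$ and a Hasse derivative $Q$ of $P$ of order less than $\mu$. By (M2) and (M3), $Q\circ G$ has multiplicity at least $\mu$ at $N$ points. Its degree is at most $db<\mu N$, so it is the zero polynomial.

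It follows that $P$ has multiplicity at least $\mu$ at every $G(0)$. Now (M4) gives $\mu q/2\le b$, which contradicts $b<\mu N/(2d)\le\mu q/2$. So no such $P$ exists, and (M1) yields
$$|K|\ge\binom{b+r}{r}\Big/\binom{2\mu+r-1}{r}.$$
Letting $\mu\to\infty$ proves (1).

**Step 2: from sets to entropy.** Let $h_0=H(\Gamma(0))$, which we may assume is positive, and let $h=\max_{\tau\in\mathcal N}H(\Gamma(\tau))$. We claim that
$$h\ge h_0\,\frac{\log(N/4d)}{\lambda}.\tag{2}$$

Fix $\eta\in(0,h_0)$. Concatenate $M$ independent copies of $\Gamma$ into one curve in $\mathbb F^{\ell M}$. Call a realization *typical* if, for each $\tau\in\mathcal N\cup\{0\}$, its value at $\tau$ has probability between $2^{-M(H(\Gamma(\tau))+\eta)}$ and $2^{-M(H(\Gamma(\tau))-\eta)}$. By the law of large numbers, typical curves have total probability at least $1/2$ when $M$ is large. They therefore take at least $2^{M(h_0-\eta)-1}$ values at $0$, and at most $N2^{M(h+\eta)}$ values on $\mathcal N$.

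Put $r=\lfloor(M(h_0-\eta)-1)/\lambda\rfloor$, and select $q^r$ of the values at $0$. Under a uniformly random linear map to $\mathbb F^r$, the expected number of ordered pairs of selected values with equal images is at most $q^r+q^{2r}q^{-r}=2q^r$. By Cauchy–Schwarz, some linear map gives them at least $q^r/2$ distinct images. Applying (1) to the images of the typical curves gives
$$N2^{M(h+\eta)}\ge(N/4d)^r.$$
Take logarithms, divide by $M$, and let $M\to\infty$ and then $\eta\to0$. This proves (2).

**Step 3: averaging.** By (2), the $N$-th smallest of the numbers $H(\Gamma(\tau))$, $\tau\in\mathcal T$, is at least $h_0\log(N/4d)/\lambda$. Since $j!\ge(j/4)^j$, the average of $\log N$ over $1\le N\le q/2$ is at least $\log(q/8)$. The average entropy is therefore at least $h_0(\lambda-\log(32d))/\lambda$. ∎

## Appendix D. Sampler Bounds

### D.1 Proof of Proposition 3

We use the following theorem [11, 12]. *For every $\mathcal L\in\mathrm{NEXP}$ there is a probabilistic polynomial-time verifier with access to a Boolean oracle such that, if $w\in\mathcal L$, some oracle is accepted with probability $1$, and if $w\notin\mathcal L$, every oracle is accepted with probability at most $1/2$.*

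Modify the verifier so that it begins by querying one fixed location twice, and so that it accepts at the end whenever those two answers differ. This changes nothing for an actual oracle. By clocking and padding, we may assume that on every sequence of answers it uses $m$ coins, makes exactly $m$ queries in $\{0,1\}^m$, and runs in time $\mathrm{poly}(m)$. The answer sequence $v^\circ=(0,1,0,\dots,0)$ is always accepted.

The sampler has three stages.

1. Toss the verifier's coins $\rho$. The player chooses answers $v\in\{0,1\}^m$. If the verifier rejects them, replace $v$ by $v^\circ$. Let $u_1,\dots,u_m$ be the queries made on $(\rho,v)$.
2. Toss uniform $I\in[m]$ and $z\in\mathbb F^m$. The player chooses $p_1,\dots,p_m\in\mathbb F$, which define $\Gamma(\tau)=v_I+\sum_{j=1}^mp_j\tau^j$.
3. Toss a uniform $\tau\in\mathcal T$. Output $X=u_I+\tau z$ and $U=\Gamma(\tau)$.

This takes $\mathrm{poly}(m)+O(m\lambda^2)$ instructions. The point $X$ is uniform because $\tau\ne0$ and $z$ is independent of $(u_I,\tau)$.

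Suppose that $w\in\mathcal L$. Let $g$ be an oracle that is always accepted, and let $f$ be its multilinear extension to $\mathbb F^m$. The player answers according to $g$ and chooses $\Gamma(\tau)=f(u_I+\tau z)$. This polynomial has degree at most $m$ and constant term $v_I$, and it gives $U=f(X)$. Storing all the coins takes at most $4m\lambda$ bits.

Suppose that $w\notin\mathcal L$, and fix a strategy. Let $g(u)$ be a most likely value of $v_I$ given $u_I=u$, with $g(u)=0$ if $u$ never occurs. For at least half of all $\rho$, the verifier rejects the oracle $g$ although it accepts $v$. For such $\rho$, some $i$ has $v_i\ne g(u_i)$, since otherwise the two executions would coincide. Hence
$$\mathbb P(v_I\ne g(u_I))\ge\frac1{2m}.$$
The binary entropy of $p$ is at least $2\min(p,1-p)$, so $H(v_I\mid u_I)\ge1/m$. Applying Lemma 1 with $d=m$, conditionally on $(u_I,z)$, gives
$$H(U\mid X)\ge H(\Gamma(\tau)\mid u_I,z,\tau)\ge\tfrac12H(v_I\mid u_I,z)=\tfrac12H(v_I\mid u_I)\ge\frac1{2m}.\qquad∎$$

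### D.2 Proof of Proposition 4

There are fewer than $L^2$ maps $\Phi_{ij}$. Choosing and evaluating each one takes $O_c(\ell\lambda^2)$ instructions, which gives the stated count.

Fix a strategy and a round $i$. Let $R$ denote all coins tossed before step (b) of that round. Conditional on $R$, the strategy restricts to a strategy for the fresh copy of the sampler. Thus $\tilde X$ is uniform and independent of $R$. By induction, each $X^i$ is uniform, so Algorithm 1 is a sampler.

*Proof of part 1.* Let $f$ be the multilinear map of the given sampler. The player maintains
$$U^i_j=f(X^i|_{J_j})\qquad(j\le i).\tag{3}$$
In step (a), it takes $\Phi_{ij}$ to be $x\mapsto f(x|_{J_j})$ with the coordinates outside $J_i$ fixed to their values in $X^{i-1}$. In step (b), it follows the given strategy of width $s$. Step (c) then preserves (3). The final label is the value at $X^L$ of the multilinear map $x\mapsto(f(x|_{J_j}))_{j\le L}$.

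The summary first collects the coins of $X^0$. During round $i$, it consists of $X^{i-1}$ and the $s$-bit summary of the current copy. By (3), $X^{i-1}$ determines all the old labels and all the maps $\Phi_{ij}$. The final summary of the copy determines $(\tilde X,\tilde U)$. Together they determine every wire read in step (c), as well as $X^i$. At the end of the round, the player stores $X^i$ and resets the inner summary. The width is $s+m^2\lambda$.

*Proof of part 2.* Put $h_i=H(U^i\mid X^i)$, with $h_0=0$, and put $\delta=\log(32c)/\lambda\le1/(2L)$. We show that
$$h_i\ge(1-\delta)h_{i-1}+\Delta.\tag{4}$$
By the chain rule,
$$h_i=H(U^i_{<i}\mid X^i)+H(\tilde U\mid U^i_{<i},X^i).$$

The maps $\Phi_{ij}$ are chosen before step (b), so $(U^i_{<i},X^i)$ is a function of $(R,\tilde X)$. The second term is therefore at least $H(\tilde U\mid R,\tilde X)$. This is at least $\Delta$, because the copy is $\Delta$-hard for each value of $R$.

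For the first term, step (c) has the form $U^i_{<i}=\Psi_R(\tilde X)$. Here $\Psi_R$ is a polynomial map of degree at most $c$ that is determined by $R$ and satisfies
$$\Psi_R(X^{i-1}|_{J_i})=U^{i-1}.$$
The point $X^i$ is a function of $(X^{i-1},\tilde X)$, and $\tilde X$ is uniform and independent of $R$. Hence
$$H(U^i_{<i}\mid X^i)\ \ge\ H(\Psi_R(\tilde X)\mid X^{i-1},\tilde X)=\mathbb E_{x}\,\mathbb E_{y}\,H(\Psi_R(y)\mid X^{i-1}=x),$$
where $x\in\mathbb F^{m^2}$ and $y\in\mathbb F^m$ are uniform.

For fixed $x$, a uniform $y$ can be written as $x|_{J_i}+\tau z$, with $z\in\mathbb F^m$ and $\tau\in\mathcal T$ uniform and independent. For fixed $x$ and $z$, consider the curve
$$\Gamma(\tau)=\Psi_R(x|_{J_i}+\tau z)$$
under the law of $R$ given $X^{i-1}=x$. It has degree at most $c$, and $\Gamma(0)=U^{i-1}$. By Lemma 1, its entropy averaged over $\tau$ is at least $(1-\delta)H(U^{i-1}\mid X^{i-1}=x)$. Averaging over $x$ and $z$ bounds the first term below by $(1-\delta)h_{i-1}$, which proves (4).

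Finally, iterating (4) gives
$$h_L\ge\Delta\sum_{j=0}^{L-1}(1-\delta)^j\ge L\Delta(1-L\delta)\ge L\Delta/2.\qquad∎$$

## Appendix E. Proof of Theorem 1

**Parameters.** Fix an integer $k$ with $7/(k+6)<\varepsilon$ and an integer $c\ge\max(c_0,2^k)$. Given $w$, let $m$ be the least power of two that exceeds both $(|w|+2)^{c_0}$ and a sufficiently large constant. Set
$$L=m^c,\qquad\lambda=L^2,\qquad n=L^{k+6}.$$
All of these are polynomial in $|w|$, and $n\ge|w|$. Implied constants below depend only on $\mathcal L$ and $\varepsilon$.

Start with the sampler of Proposition 3 and apply Proposition 4 a total of $k$ times, with the same $L$, $c$ and $\lambda$. After $j$ applications we have an $(m_j,L^j)$-sampler, where $m_j=m^{2^j}\le L$. The hypotheses hold at each stage: $m_j$ is a power of two, $L\le m_j^c$, and $\lambda$ exceeds both $2\log(32m)$ and $2L\log(32c)$.

The instruction counts satisfy
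$$T_0=O(L^5),\qquad T_{j+1}\le LT_j+O(L^{j+6}),$$
so $T_k=O(L^{k+5})$. The output has $(m_k+L^k)\lambda=O(L^{k+2})$ wires. The size $T$ therefore satisfies $16T+2\le n$. Let $e_w$ be the POMDP of Proposition 2. The whole construction takes polynomial time.

**The case $w\in\mathcal L$.** The final sampler has a strategy of width
$$s=4m\lambda+\sum_{j=1}^km_j\lambda=O(L^3).$$
Hence $s+\log n\le L^7\le n^\varepsilon$. Part 1 of Proposition 2 gives the required optimal controller.

**The case $w\notin\mathcal L$.** Under every strategy, the output has entropy at least
$$\Delta=\frac1{2m}\Bigl(\frac L2\Bigr)^k\ \ge\ L^{k-1}=n^{1-7/(k+6)}\ \ge\ 2n^{1-\varepsilon}+1.$$
Part 2 of Proposition 2, with $B=n^{1-\varepsilon}$, shows that $e_w$ is heavy.

**Membership in NEXP.** Guess the tables of a deterministic $n^\varepsilon$-bit controller for the first $n^4$ steps. Compute its discounted reward over those steps exactly, by propagating the joint law of state and memory. This takes exponential time. Accept if the result exceeds $\frac34n^3$.

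Truncation loses at most $\gamma^{n^4}n^3<\frac14n^3$. A randomized controller is a mixture of deterministic time-varying controllers with the same memory. Every light POMDP is therefore accepted. In a heavy POMDP, every guess earns at most $n^{2+\varepsilon}<\frac34n^3$, so none is accepted. ∎

## Appendix F. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2, part 1.* Let $\mathcal L$ consist of the strings $w=\langle M\rangle10^j$ such that the nondeterministic machine $M$ accepts $w$ within $2^{|w|}$ steps. This language is in NEXP. Apply Theorem 1 to it, and choose $a$ such that $e_w$ has at most $|w|^a$ states for all long $w$. Set $\theta=1/(2a)$. This value does not depend on the converse system.

Given a converse system, define a nondeterministic machine $M$ as follows. On input $w$, it constructs $e_w$ and guesses a certificate of length at most $2^{\lceil\sqrt{|w|}\rceil}$. It accepts if the system accepts that certificate for $(e_w,\lceil n^\varepsilon\rceil)$. Its running time is $2^{O(\sqrt{|w|})}$.

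Take $w=\langle M\rangle10^j$ with $j$ large. The running time is then below $2^{|w|}$, so $M$ accepts $w$ if and only if $w\in\mathcal L$. If $M$ accepted, Definition 3 would give $D_{e_w}(\lceil n^\varepsilon\rceil)>0$, while Theorem 1 would make $e_w$ light. This is a contradiction.

Hence $M$ does not accept $w$, and $w\notin\mathcal L$. So $e_w$ is heavy, and no certificate of length at most $2^{n^\theta}\le2^{\sqrt{|w|}}$ is accepted. Since $n\ge|w|$, varying $j$ gives an infinite family, constructible in polynomial time.

*Proof of Theorem 2, part 2.* Suppose that all but finitely many heavy POMDPs have accepted certificates of length at most $2^{p(n)}$. Light POMDPs have no accepted certificates. For any $\mathcal L\in\mathrm{NEXP}$, guessing and checking a certificate for $e_w$ then recognizes the complement of $\mathcal L$ on all but finitely many inputs. Thus NEXP = coNEXP. ∎

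*Proof of Corollary 1.* Let $\mathcal L\in\mathrm{NEXP}$, and run the supposed algorithm on $e_w$ for its allotted time. Reject unless it outputs a valid time-invariant $n^{1-\varepsilon}$-bit controller. Compute that controller's value exactly by solving the linear equations on pairs of state and memory, which takes exponential time. Accept if the value exceeds $V_{e_w}^*/n^{1-\varepsilon}$.

Light instances are accepted by assumption, and heavy instances are rejected by definition. Hence $\mathcal L\in\mathrm{EXP}$. ∎
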